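# A Short Proof of a Corrected Margin Theorem for Boosting with Symmetric Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the margin theorem of Nock and Lefaucheur for SFboost. As printed, the theorem is false: on a sample of 35 examples the algorithm can cycle forever while the claimed bound tends to zero. We prove corrected versions from one short counting lemma. For SFboost itself, the published inequality holds once an auxiliary distribution is redefined, but it then gives no boosting guarantee. With a modified weight update and the usual weak learning assumption, it holds with an extra, exponentially small factor, and the announced boosting rate follows.

## 1 Introduction and Motivations

Boosting turns hypotheses that are slightly better than chance into an accurate classifier. AdaBoost [FS97] does so with a weighted vote, and under the weak learning assumption its fraction of training examples with small margin decreases exponentially [SFBL98]. Other ways to combine weak hypotheses include decision trees [KM96] and branching programs [MM00]. In martingale boosting [LS05], a node of the program records the number of positive votes so far, and each node has its own weak hypothesis.

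The algorithm SFboost of Nock and Lefaucheur [NL02] also groups the examples into buckets by their number of positive votes, but it requests only one hypothesis per round. Their main result, Theorem 1 of [NL02], bounds its training margins. The only argument we know for this result is the original sketch. It writes each round's normalization coefficient as a sum over buckets and bounds this sum by concavity. It then combines an exponential Markov inequality, a telescoping product and Jensen's inequality.

The first of these steps is incorrect, and so is the theorem. **We therefore do not prove the statement as printed. We refute it, and prove the same inequality after explicit corrections.** Our proof needs no round-by-round analysis of the buckets. It multiplies the final weights of two examples, one from each class, and then counts inside each final bucket.

The ingredients have known sources. The bucket log-odds and the square-root criterion appear in [SS98], and the latter already in [KM96]. Our counting step is a bucketwise form of the Markov step of [SFBL98], and our use of Jensen's inequality is kept from [NL02]. Multiplying a positive and a negative weight is the idea behind bipartite RankBoost [FISS03], whose relation to classification is studied in [RS09]. Our modified weights are those of that algorithm with a constant step, and constant steps are the classical way to obtain an unweighted vote [SF12]. Our contribution is the corrected statements, their short derivation, and the counterexamples.

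Section 2 gives the statement under study and the two algorithms. Section 3 contains the proofs, and Section 4 shows why corrections are needed.

## 2 From SFboost to Balanced SFboost

Let $LS=\{(x_1,y_1),\dots,(x_m,y_m)\}$ be a sample containing both classes $y_i\in\{-1,+1\}$, and let $\mathbf{Pr}_{LS}$ refer to a uniformly chosen example. For a distribution $D$ on $LS$, write $D^+$ and $D^-$ for the weights of the two classes. We call $D$ *balanced* if both equal $1/2$. Weak hypotheses $h_1,\dots,h_T$ take values in $\{0,1\}$, with $1$ predicting the positive class.

The *buckets* at time $t$ are the level sets of $s_t=h_1+\dots+h_t$, with $s_0=0$. Those at time $T$ are *final*. On a bucket containing $n^+$ positive and $n^-$ negative examples, set

$$H_t=\frac12\ln\frac{n^+}{n^-}. \tag{1}$$

This is $\pm\infty$ if only one class is present. The value on an empty bucket plays no role.

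**The Statement.** Given distributions $D'_0,\dots,D'_T$ with positive weight on both classes, put

$$p_t=\max\{D_t'^{+},D_t'^{-}\},\qquad q_t=1-p_t,\qquad V_T=\frac12\left|\ln\frac{\sum_{t=0}^T D_t'^{+}}{\sum_{t=0}^T D_t'^{-}}\right|.$$

The margin of an example is $y_iH_T(x_i)/V_T$. We write

$$M(\theta)=\mathbf{Pr}_{LS}[\,y_iH_T(x_i)\le\theta V_T\,]$$

for the fraction of margins at most $\theta$, in a form that also makes sense when $V_T=0$. Theorem 1 of [NL02] asserts that

$$M(\theta)\le B(\theta):=2^{T+1}\prod_{t=0}^T\sqrt{p_t^{\,1+\frac{\theta}{T+1}}\;q_t^{\,1-\frac{\theta}{T+1}}}. \tag{2}$$

We take $\theta\ge0$, as the original argument implicitly does. Section 4 shows that this is needed. It is convenient to factor the bound as

$$B(\theta)=G^\theta\prod_{t=0}^Tc_t,\qquad c_t=2\sqrt{p_tq_t}\le1,\qquad G=\prod_{t=0}^T\Big(\frac{p_t}{q_t}\Big)^{\frac1{2(T+1)}}.$$

**The Original Algorithm.** SFboost starts with $D_0$ uniform and $H_{-1}=0$. For $t\ge1$, it obtains $h_t$ by calling the weak learner on $D_t$. For $t\ge0$, it computes

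$$H_t=\frac12\ln\frac{\sum_{y_i=+1}D_t(i)e^{y_iH_{t-1}(x_i)}}{\sum_{y_i=-1}D_t(i)e^{y_iH_{t-1}(x_i)}},\qquad D_{t+1}(i)=\frac{D_t(i)e^{-y_i(H_t(x_i)-H_{t-1}(x_i))}}{Z_t}.$$

The sums range over the bucket concerned, and $Z_t$ normalizes. (We take the weights in eq. 1 of [NL02] under $D_t$, as the closed form stated in that paper requires.) These formulas make sense as long as each nonempty bucket contains both classes, and a *run* of SFboost always means such a run. Iterating the update gives

$$D_{t+1}(i)=\frac{e^{-y_iH_t(x_i)}}{mZ_0\cdots Z_t}. \tag{3}$$

Thus all terms in the two sums are equal, and $H_t$ is indeed (1). By (1) and (3), the two classes have the same $D_{t+1}$-weight in each bucket at time $t$. Hence $D_1,D_2,\dots$ are balanced.

The auxiliary distributions printed in [NL02] are

$$D'_0=D_0,\qquad D'_1=D_1,\qquad D'_t(i)\propto D_t(i)e^{-y_iH_t(x_i)}\quad(t>1). \tag{4}$$

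**The Modified Algorithm.** In words, [NL02] describes $D'_t$ as the distribution AdaBoost would use next. Algorithm 1 makes it an actual AdaBoost update of $D_t$. It then balances the classes over the whole sample rather than bucket by bucket. The output rule is unchanged.

> **Algorithm 1: Balanced SFboost**
>
> **Input:** $LS$, $T$, and $\gamma\in(0,1/2)$.
>
> 1. Put $\alpha=\frac12\ln\frac{1+2\gamma}{1-2\gamma}$, $\;D'_0(i)=1/m$ and $D_1(i)=D'_0(i)/(2D_0'^{\,y_i})$.
> 2. For $t=1,\dots,T$:
>    - $h_t=\mathit{Weak\_learn}(LS,D_t)$;
>    - $D'_t(i)=D_t(i)\,e^{-\alpha y_i(2h_t(x_i)-1)}/Z'_t$, where $Z'_t$ normalizes;
>    - $D_{t+1}(i)=D'_t(i)/(2D_t'^{\,y_i})$.
>
> **Output:** the symmetric function $H_T$ of (1).

## 3 Analysis of the Two Algorithms

**Pairs of Examples Control the Margins.** By a *pair* we mean a positive example $i$ and a negative example $k$ in the same final bucket.

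**Lemma 1.** *Let $R>0$. If some distribution $D$ on $LS$ satisfies $D(i)D(k)=(mR)^{-2}$ for every pair, then $M(\theta)\le RG^\theta$ for all $\theta\ge0$.*

*Proof.* Put $u=\theta V_T$. Buckets containing only one class contribute nothing to $M(\theta)$. Take a final bucket containing both, with class sizes $n^\pm$ and class weights $w^\pm$ under $D$. Summing over its pairs gives $w^+w^-=n^+n^-/(mR)^2$. By (1), its examples of class $b$ are counted in $M(\theta)$ only if $n^b\le e^{2u}n^{-b}$, and then

$$\frac{n^b}{m}\le\frac{e^u\sqrt{n^+n^-}}{m}=e^uR\sqrt{w^+w^-}\le e^uR\,\frac{w^++w^-}{2}.$$

Summing over both classes and all buckets gives $M(\theta)\le Re^{\theta V_T}$. Finally, $V_T\le\ln G$ is Jensen's inequality for the convex function $z\mapsto\frac12\left|\ln\frac z{1-z}\right|$ at the points $D_0'^{+},\dots,D_T'^{+}$. □

**Balanced SFboost Satisfies the Margin Bound.**

**Theorem 1.** *For any weak hypotheses and any $\theta\ge0$, Algorithm 1 satisfies*

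$$M(\theta)\le Z'_1\cdots Z'_T\;B(\theta).$$

*If each $h_t$ has error at most $1/2-\gamma$ on $D_t$, then $M(\theta)\le(1-4\gamma^2)^{T/2}B(\theta)$. In particular, (2) then holds.*

*Proof.* Follow the product of the two weights of a pair $(i,k)$. It starts at $m^{-2}$. Balancing $D'_t$ divides it by $4p_tq_t=c_t^2$. The update with $h_t$ multiplies it by $e^{2\alpha(h_t(x_k)-h_t(x_i))}/(Z'_t)^2$. Since $s_T(x_i)=s_T(x_k)$, these exponentials cancel over the $T$ rounds. So Lemma 1 applies to $D_{T+1}$ with $R=Z'_1\cdots Z'_T\,c_0\cdots c_T$, which proves the first claim.

If $h_t$ has error $\epsilon_t\le1/2-\gamma$, then

$$Z'_t=(1-\epsilon_t)e^{-\alpha}+\epsilon_te^{\alpha}\le(\tfrac12+\gamma)e^{-\alpha}+(\tfrac12-\gamma)e^{\alpha}=\sqrt{1-4\gamma^2}.\qquad\square$$

**Balanced SFboost Achieves the Announced Rate.** Assume the error condition of Theorem 1. Since $B(0)\le1$, the training error is at most $e^{-2\gamma^2T}$, and it vanishes once $T>(\ln m)/(2\gamma^2)$.

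We also recover the rate announced in ineq. 8 of [NL02]. That rate is $\rho^{T+1}$, where

$$\sigma=\frac{\theta}{T+1},\qquad f(p)=2\sqrt{p^{1+\sigma}(1-p)^{1-\sigma}},\qquad\rho=f(\tfrac12+\gamma)=\sqrt{1-4\gamma^2}\;e^{\alpha\sigma}.$$

The exponent $T+1$ counts the constant classifier of round $0$ as a weak hypothesis, which amounts to assuming $p_0\ge1/2+\gamma$.

**Corollary 1.** *Under the error condition of Theorem 1, $M(\theta)\le f(p_0)\rho^T$ for all $\theta\ge0$. If also $p_0\ge1/2+\gamma$, then $M(\theta)\le\rho^{T+1}$.*

*Proof.* We have $B(\theta)=\prod_{t=0}^Tf(p_t)$. For $t\ge1$, the distribution $D_t$ is balanced, and its weights are multiplied by $e^{\pm\alpha}$ before normalization. Hence $p_t/q_t\le e^{2\alpha}$, so $f(p_t)\le e^{\alpha\sigma}$ and $Z'_tf(p_t)\le\rho$. This proves the first claim.

For the second, note that $(\ln f)'(p)=\frac{1+\sigma-2p}{2p(1-p)}$. If $\sigma\le2\gamma$, then $f$ decreases on $[1/2+\gamma,1)$, so $f(p_0)\le\rho$. Otherwise $f$ increases on $[1/2,1/2+\gamma]$, so $\rho\ge f(1/2)=1$ and the claim is trivial. □

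**The Same Lemma Applies to the Original SFboost.** Part (a) below supplies a factor that makes the printed theorem valid. Part (b) gives (2) exactly when $H_t$ in (4) is replaced by the increment $H_t-H_{t-1}$, so that $D'_t=D_{t+1}$.

**Theorem 2.** *Consider any run of SFboost and any $\theta\ge0$.*

*(a) For any choice of the $D'_t$, including (4), we have $M(\theta)\le B(\theta)\prod_{t=0}^T(Z_t/c_t)$.*

*(b) If $D'_0=D_0$ and $D'_t\in\{D_t,D_{t+1}\}$ for all $t\ge1$, then (2) holds.*

*Proof.* (a) By (3), every pair satisfies $D_{T+1}(i)D_{T+1}(k)=(mZ_0\cdots Z_T)^{-2}$. Apply Lemma 1.

(b) Here $c_t=1$ for $t\ge1$, so $B(\theta)=c_0G^\theta$. Since $D_1(i)=1/(2mD_0^{y_i})$, every pair satisfies $D_1(i)D_1(k)=(mc_0)^{-2}$. Apply Lemma 1. □

Part (a) is the valid intermediate ineq. 7 of [NL02]. It yields the printed theorem on every run where $Z_t\le c_t$ for all $t$, which is what ineq. 2 of [NL02] claims in general.

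That claim rests on writing $Z_t$ as the sum of $2\sqrt{w^+w^-}$ over the buckets. By (3), such a formula holds for the weights $D_t(i)e^{y_iH_{t-1}(x_i)}$. These differ from (4), and their total is $1/(Z_0\cdots Z_{t-1})$ rather than $1$.

## 4 Counterexamples

**SFboost Can Cycle.** Take 35 distinct instances in three groups $X,Y,W$, with class sizes given in the first row of the table below. Let

$$h_1=\mathbf 1_W,\qquad h_t=\mathbf 1_Y\ \ (t\text{ even}),\qquad h_t=1-\mathbf 1_Y\ \ (t\ge3\text{ odd}).$$

At odd times the nonempty buckets are $X\cup Y$ and $W$, on which $e^{H_t}$ equals $1$ and $4$. At even times $t\ge2$ they are $X$ and $Y\cup W$, on which $e^{H_t}$ equals $1/2$ and $2$. Equations (3) and (4) give the following total weights, before normalization.

| | $X^+$ | $X^-$ | $Y^+$ | $Y^-$ | $W^+$ | $W^-$ | Sum |
|---|---|---|---|---|---|---|---|
| Number of examples | 1 | 4 | 8 | 5 | 16 | 1 | 35 |
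| $D_t$, $t\ge2$ even | 1 | 4 | 8 | 5 | 4 | 4 | 26 |
| $D_t$, $t\ge3$ odd | 2 | 2 | 4 | 10 | 8 | 2 | 28 |
| $D'_t$, $t\ge2$ | 2 | 2 | 4 | 10 | 2 | 8 | 28 |

Since $H_T$ is constant on each group, $M(0)\ge(1+5+1)/35=1/5$ for every $T$. On the other hand, $p_1=1/2$ and $p_t=5/7$ for all $t\ne1$, so $B(0)=(40/49)^{T/2}$. At $T=16$ we have $V_T>0$ and

$$B(0)=(40/49)^8<(2/3)^4<1/5\le M(0).$$

This refutes Theorem 1 of [NL02] as printed. Moreover, $Z_t=28/26>1$ at every even $t\ge2$, so $Z_t\le c_t$ fails whatever distribution is taken for $D'_t$.

The error of $h_t$ on $D_t$ is $9/50+1/20=0.23$ for $t=1$. After that it alternates between $10/26$ and $8/28$. Consider a weak learner that returns these hypotheses on these three distributions, and the true labeling on all others. Its error is always below $0.4$, yet the training error of SFboost never falls below $1/5$. So the weak learning assumption alone does not make SFboost a boosting algorithm.

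Assuming small error on $D'_t$ instead, as is done for ineq. 8 of [NL02], does not help. Keep $h_1$ and take $h_t\equiv0$ for $t\ge2$. Under (4), these later hypotheses have error $2/7$ on $D'_t$, and still $M(0)\ge1/5$ for all $T$.

**Minimizing $Z_t$ Does Not Rescue the Printed Theorem.** Put four positive examples and one negative example at every point of $\{0,1\}^T$, and let $h_t$ be the $t$-th coordinate. Every possible hypothesis gives $H_t=\ln2$ on the sample and $Z_t=1$ for $t\ge1$, so these choices minimize $Z_t$. With (4), we have $c_1=1$ and $c_t=4/5$ for $t\ne1$. Thus $B(0)=(4/5)^T<1/5=M(0)$ for $T\ge8$.

**Negative Thresholds Must Be Excluded.** In the last example take $T=1$, and replace the class ratio $4:1$ by $81:1$. Then $0<V_1<\frac12\ln3$, while the negative examples have $y_iH_1(x_i)=-2\ln3$. Hence $M(-4)=1/82$, whereas $B(-4)=\frac29\cdot\frac1{82}$.

**Redefining $D'_t$ Cannot Give an Unconditional Boosting Bound.** At $\theta=0$, the bound of Theorem 2(b) does not improve with $T$. In fact, no unconditional version of (2) can certify an error below that of the best constant classifier.

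**Proposition 1.** *Fix $LS$, and let $q$ be the frequency of its minority class. Let $D'_t$ be defined by any rule depending only on $LS,h_1,\dots,h_t$. If (2) holds at $\theta=0$ for all runs of SFboost, with arbitrary hypotheses, then $B(0)\ge q$ on every run.*

*Proof.* Extend a run of length $T$ by $h_{T+r}=1-h_{T+1-r}$ for $r=1,\dots,T$. Then $s_{T+r}=r+s_{T-r}$, so the earlier partitions recur in reverse order and the extension is again a run. At time $2T$ all examples share one bucket. Applying (2) to the extended run gives

$$q\le\prod_{t=0}^{2T}c_t\le\prod_{t=0}^{T}c_t=B(0).\qquad\square$$

A useful form of (2) therefore needs either an extra factor or a condition on the weak hypotheses. The two claims of Theorem 1 provide one form of each kind.

## References

[FISS03] Y. Freund, R. Iyer, R. E. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, 4:933–969, 2003.

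[FS97] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

[KM96] M. J. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. In *Proceedings of STOC*, pages 459–468, 1996.

[LS05] P. M. Long and R. A. Servedio. Martingale boosting. In *Proceedings of COLT*, pages 79–94, 2005.

[MM00] Y. Mansour and D. McAllester. Boosting using branching programs. In *Proceedings of COLT*, 2000.

[NL02] R. Nock and P. Lefaucheur. A robust boosting algorithm. In *Proceedings of ECML*, LNAI 2430, pages 319–331, 2002.

[RS09] C. Rudin and R. E. Schapire. Margin-based ranking and an equivalence between AdaBoost and RankBoost. *Journal of Machine Learning Research*, 10:2193–2232, 2009.

[SF12] R. E. Schapire and Y. Freund. *Boosting: Foundations and Algorithms*. MIT Press, 2012.

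[SFBL98] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26:1651–1686, 1998.

[SS98] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. In *Proceedings of COLT*, pages 80–91, 1998.
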